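# THE ZHANG–CHEN SMOOTHING LEVENBERG–MARQUARDT METHOD WITHOUT A SMOOTH MERIT FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Chen solve the linear complementarity problem by a Levenberg–Marquardt method in which the smoothing parameter $\tau$ is an unknown. They use the damping $\mu=\|F\|^\delta$, $0<\delta\le2$, and keep $\tau$ positive by the bound $|\Delta\tau|\le\tau/(1+\mu)$. We ask what this bound achieves for an arbitrary smoothing of a continuous equation, whose merit function may be nonsmooth at $\tau=0$. We show that it prevents jamming: bounded iterates always have a cluster point that is stationary, in a limiting sense, on the half-space $\tau\ge0$. If the smoothing is definable in an o-minimal structure and its $\tau$-derivative is bounded on bounded sets, then the iterates either tend to infinity or converge with finite length to such a point. No schedule for $\tau$, error bound or nonsingularity is needed. Both ingredients of the method are sharp. With $\tau^p$, $0\le p<1$, in the bound, it can jam on a positive definite problem of order two. With any $\delta>2$, its bounded iterates can fail to converge on a polynomial system.

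*Mathematics subject classification:* 65K05, 65H10, 90C33.

*Key words:* LCP, Levenberg–Marquardt method, Smoothing technique, Jamming, O-minimal structure, Finite length.

## 1. Introduction

We begin with the linear complementarity problem (LCP)
$$y=Mx+q,\quad x\ge0,\quad y\ge0,\quad x^Ty=0, \tag{1}$$
where $M\in R^{n\times n}$. With $w=(x,y)$, it is equivalent to $G(w,0)=0$, where
$$G(w,\tau)=\big(Mx+q-y,\ \psi(x_1,y_1,\tau),\ldots,\psi(x_n,y_n,\tau)\big). \tag{2}$$
Two common choices of $\psi$ are the smoothed Fischer–Burmeister function and the Chen–Harker–Kanzow–Smale function [5, 12]:
$$\psi_{FB}=a+b-\sqrt{a^2+b^2+2\tau^2},\qquad \psi_{CHKS}=\tfrac12\Big(a+b-\sqrt{(a-b)^2+4\tau^2}\Big). \tag{3}$$

Zhang and Chen [24] take $\psi_{FB}$ and apply the Levenberg–Marquardt method (LMM) of [23] to $F(w,\tau)=(G(w,\tau),\tau)=0$, with a line search on $\Psi=\frac12\|F\|^2$. To keep $\tau$ positive, they add to the subproblem the constraint
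$$|\Delta\tau|\le\frac{\tau}{1+\mu},\qquad \mu=\|F(w,\tau)\|^\delta. \tag{4}$$
For $\psi_{FB}$ the function $\Psi$ is continuously differentiable across $\tau=0$, and (4) looks like a technical device. For $\psi_{CHKS}$, however, $\Psi$ has kinks at $\tau=0$. Line search methods are known to jam at kinks, that is, to converge to nonstationary points [2].

Convergence results for methods of this kind usually rest on one of the following conditions:

(i). the merit function is continuously differentiable [21, 24];

(ii). the smoothed Jacobians are nonsingular [16];

(iii). $\tau$ is controlled from outside, by a tolerance test or a prescribed schedule [3, 6].

This leads to our question. *Is the bound (4) by itself enough to make the method converge, for a general smoothing of a general equation?*

For bounded iterates the answer is yes. For every smoothing, some cluster point is stationary in the sense of Definition 2.1 (Theorem 3.1). The whole sequence converges with finite length if $0<\delta\le2$, the smoothing is definable, and its $\tau$-derivative is bounded on bounded sets. The same holds for every semialgebraic smoothing if $0<\delta<2$ (Theorem 3.2). The equation need not be Lipschitz, square or solvable. For a Lipschitz semialgebraic equation, a suitable smoothing makes the limit Clarke stationary for the squared residual (Corollary 3.1). Neither the power of $\tau$ in (4) nor the range $\delta\le2$ can be relaxed (Theorems 5.1 and 5.2).

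The closest results we know on convergence of the whole sequence are recent. Xu, Li and Pong [22] treat the variable smoothing method of [3] for weakly convex composite functions, with parameters of order $k^{-r}$, $2/3<r<1$, under the Kurdyka–Łojasiewicz (KL) property. Tao [20] treats a full-splitting method under a lifted KL property and conditions on the schedule. Lai and Song [14] treat the subgradient method with steps of order $1/k$, for locally Lipschitz functions in polynomially bounded structures. All of these prescribe a vanishing sequence.

Here nothing is prescribed: $\tau$ may go up or down, and the steps come from backtracking. We assume no weak convexity, no bound on second derivatives and no Lipschitz continuity in $w$. For smooth equations, convergence of the LMM iterates is derived in [23, 19] from an error bound, with the damping adapted to its order. Theorem 3.2 needs no such information.

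We borrow two ideas. Bounding lengths through a worst definable curve is due to Kurdyka [13], and the passage to descent sequences follows Absil, Mahony and Andrews [1]. Their arguments do not apply directly, because no angle condition is available when (4) is active or $\mu\to0$. Lemma 3.2 takes its place.

As to notation, $\|\cdot\|$ is the 2-norm, $z=(w,\tau)\in R^{N+1}$, $Z=R^N\times(0,\infty)$, and $e$ is the last unit vector of $R^{N+1}$. The partial derivatives of $G$ are $G_w$ and $G_\tau$. The letter $C$ denotes positive constants.

Section 2 collects basic facts. Section 3 states the algorithm and proves the main theorems. Section 4 treats the local rate and returns to (1). Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Some Basic Results

Let $H:R^N\to R^m$ be continuous. A *smoothing* of $H$ is a continuous mapping $G:R^N\times[0,\infty)\to R^m$ that is continuously differentiable on $Z$ and satisfies $G(\cdot,0)=H$. Put
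$$F(z)=(G(z),\tau),\qquad \Psi=\tfrac12\|F\|^2,\qquad J=F',\qquad \mu=\|F\|^\delta .$$
On $Z$ we have $\mu>0$. So for $z\in Z$ and $h\in(0,+\infty]$, the problem
$$\min_{d=(\Delta w,\Delta\tau)}\ \|F+Jd\|^2+\mu\|d\|^2\qquad\text{s.t. } |\Delta\tau|\le h \tag{5}$$
has a unique solution $d=d(z)$. Let $D=D(z)=-\nabla\Psi(z)^Td$. Unless stated otherwise, $h=\tau/(1+\mu)$.

**Lemma 2.1.** *For any $h\in(0,+\infty]$, the solution of (5) has the following properties.*

*(i). There is $\nu\in R$ such that*
$$J^T(F+Jd)+\mu d+\nu e=0, \tag{6}$$
*and either $\nu=0$ or $\Delta\tau=h\,\mathrm{sign}\,\nu$.*

*(ii). $D>0$ unless $\nabla\Psi(z)=0$, and*
$$D=\|Jd\|^2+\mu\|d\|^2+|\nu\Delta\tau|\le\|F\|^2. \tag{7}$$

*(iii). If $h=\tau/(1+\mu)$, then $|\nu|\tau\le(1+\mu)D$ and $|\nu|\le(2+\|G_\tau\|)\|F\|$.*

*Proof.* (i). This is the optimality condition of (5).

(ii). Multiplying (6) by $d$ gives the equality in (7). Then $D=-F^TJd\le\|F\|\sqrt D$ gives the inequality. If $D=0$, then $d=0$ and $\nu=0$, so $J^TF=0$.

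(iii). The first bound follows from (i) and (7). Since $0$ is feasible in (5), we have $\|F+Jd\|\le\|F\|$. Also $\mu|\Delta\tau|\le\tau\le\|F\|$. The last row of (6) now gives the second bound. □

With $u=G+G'd$, equation (6) reads
$$G_w^Tu=-\mu\Delta w,\qquad G_\tau^Tu+\tau=-(1+\mu)\Delta\tau-\nu. \tag{8}$$
By Lemma 2.1(i), it follows that $\Delta\tau<0$ if and only if $G_\tau^Tu+\tau>0$.

**Definition 2.1.** A point $z^*\in Z$ is *stationary* if $\nabla\Psi(z^*)=0$. A point $z^*=(w^*,0)$ is *stationary* if there are $z^j\in Z$ and $u^j\in R^m$ with
$$z^j\to z^*,\quad u^j\to H(w^*),\quad G_w(z^j)^Tu^j\to0,\quad \liminf_j G_\tau(z^j)^Tu^j\ge0. \tag{9}$$

These are the limiting KKT conditions for minimizing $\Psi$ on $\tau\ge0$. Limits of smoothed gradients are the usual stationarity concept for smoothing methods [6, 17], and the last inequality in (9) is an additional requirement. Every zero of $F$ is stationary, with $u^j=0$. For the LCP, the converse follows from a standard sign argument (cf. [11]).

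**Lemma 2.2.** *Let $G$ be given by (2). Suppose that either*

*(i). $\psi=\psi_{FB}$ and $M$ is a $P_0$ matrix; or*

*(ii). $\psi=\psi_{CHKS}$ and $M$ is a $P$ matrix.*

*Then every stationary point is a zero of $F$. In case (ii), all matrices $G_w(z)$ lie in one compact convex set of nonsingular matrices.*

*Proof.* The matrices $G_w(z)$ are bounded. They and their limits have the form
$$V=\begin{pmatrix}M&-I\\A&B\end{pmatrix}$$
with $A,B$ nonnegative and diagonal. If $V^T(r,\phi)=0$, then $r=B\phi$ and $M^Tr=-A\phi$. Hence $r_i(M^Tr)_i=-A_{ii}B_{ii}\phi_i^2$ for all $i$.

In case (ii), $A+B=I$. A $P$ matrix reverses the sign of no nonzero vector [9], so $r=0$ and then $\phi=0$. Thus every such $V$ with $A+B=I$ is nonsingular.

At a stationary point $z^*$, some $V$, equal to $G_w(z^*)$ or to a limit of $G_w(z^j)$, satisfies $V^TG(z^*)=0$. In case (ii) this gives $G(z^*)=0$. In case (i), write $G(z^*)=(r,\phi)$. By (3), $A_{ii}B_{ii}>0$ whenever $\phi_i\ne0$. So $r_i(M^Tr)_i<0$ whenever $r_i\ne0$. The $P_0$ property gives $r=0$, and then $\phi=0$.

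Finally, $\tau^*>0$ would give $\partial\Psi(z^*)/\partial\tau=\tau^*\ne0$. Hence $\tau^*=0$. □

We use the following facts on o-minimal structures over the real field [10]. Sets and mappings described by first-order formulas in definable data are definable. A definable subset of $R$ is a finite union of points and intervals. A definable function on $(0,\eta)$ is $C^1$ and monotone near $0$. A definable family of nonempty sets has a definable selection. The structure is *polynomially bounded* if every positive definable function $a$ on $(0,\eta)$ satisfies $a(s)\ge s^P$ near $0$ for some $P$.

**Lemma 2.3.** *Let $a:(0,\eta)\to R$ be definable and bounded.*

*(i). $|a'|$ is integrable near $0$, and $sa'(s)\to0$ as $s\to0$.*

*(ii). If $a(s)\ge s^P$ near $0$ for some $P>0$, then $sa'(s)/a(s)$ is bounded near $0$.*

*Proof.* (i). Integrability follows from monotonicity. The definable function $sa'(s)$ has a limit in $[-\infty,+\infty]$, and integrability forces this limit to be $0$.

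(ii). The function $sa'/a$ also has a limit in $[-\infty,+\infty]$. By l'Hôpital's rule it equals $\lim\log a(s)/\log s$, which lies in $[0,P]$. □

## 3. Algorithm Model and Global Convergence

The following is the method of [24], written for a general smoothing.

**Algorithm 3.1.**

*Step 0.* Take $\alpha,\beta,\gamma\in(0,1)$, $\delta>0$ and $z^0\in Z$. Set $k:=0$.

*Step 1.* Stop if $\nabla\Psi(z^k)=0$.

*Step 2.* Compute $d^k=d(z^k)$ and $D_k=D(z^k)$ from (5), with $\mu_k=\|F(z^k)\|^\delta$ and $h=\tau^k/(1+\mu_k)$. If
$$\|F(z^k+d^k)\|\le\gamma\|F(z^k)\|, \tag{10}$$
set $t_k=1$ and go to Step 4.

*Step 3.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\ldots\}$ with
$$\Psi(z^k+td^k)\le\Psi(z^k)-\alpha tD_k. \tag{11}$$

*Step 4.* Set $z^{k+1}=z^k+t_kd^k$ and $k:=k+1$. Return to Step 1.

The algorithm stops only at a stationary point, so from now on we suppose that the sequence is infinite.

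**Lemma 3.1.** *The algorithm is well defined. With $\sigma=\min\{\alpha,(1-\gamma^2)/2\}$, we have*
$$\Psi(z^k)-\Psi(z^{k+1})\ge\sigma t_kD_k>0. \tag{12}$$

*Proof.* All trial points lie in $Z$ by (4), and Step 3 ends because $D_k>0$. Inequality (12) follows from (11), or from (10) and $D_k\le\|F(z^k)\|^2$. □

The next theorem rests on one observation. Under (4), and with the residual bounded away from zero, $\tau$ cannot reach zero along a summable sequence of stepsizes.

**Theorem 3.1.** *Let $G$ be any smoothing and let $\delta>0$. If $\{z^k\}$ is bounded, then it has a stationary cluster point.*

*Proof.* If $F(z^k)\to0$, every cluster point is a zero of $F$. Otherwise $\mu_0\ge\mu_k\ge\bar\mu>0$, and $\{d^k\}$ is bounded by (7). By (12), $\sum t_kD_k<\infty$. Let $K=\{k:\Delta\tau^k<0\}$.

If $\sum_{k\in K}t_k=\infty$, then $D_k\to0$ along a subsequence contained in $K$.

If $\sum_{k\in K}t_k<\infty$, then (4) gives
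$$\inf_k\tau^k\ge\tau^0\prod_{k\in K}\Big(1-\frac{t_k}{1+\bar\mu}\Big)>0.$$
We claim that $\liminf D_k=0$ in this case too. If not, then $\sum t_k<\infty$, so $t_k\to0$ and $z^k$ converges to a point of $Z$. For large $k$, the stepsize $t_k/\beta$ violates (11). The mean value theorem then gives a point $\tilde z^k$ between $z^k$ and $z^k+t_kd^k/\beta$ with
$$(1-\alpha)D_k<\big(\nabla\Psi(\tilde z^k)-\nabla\Psi(z^k)\big)^Td^k\to0,$$
which is a contradiction.

In both cases we obtain a subsequence along which $D_k\to0$ and $z^k\to z^*$, and which lies in $K$ if $\tau^*=0$. Along it, $J(z^k)d^k\to0$ and $d^k\to0$ by (7).

If $\tau^*>0$, then $\nu_k\to0$ by Lemma 2.1(iii), and (6) gives $\nabla\Psi(z^*)=0$. If $\tau^*=0$, then $u^k=G(z^k)+G'(z^k)d^k\to H(w^*)$. By (8), $G_w(z^k)^Tu^k\to0$ and $G_\tau(z^k)^Tu^k>-\tau^k$. This proves (9). □

For convergence of the whole sequence we need a tameness condition.

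**Assumption 3.1.** One of the following holds:

(a). $0<\delta\le2$, $G$ is definable in some o-minimal structure, and $G_\tau$ is bounded on bounded subsets of $Z$;

(b). $0<\delta<2$ and $G$ is semialgebraic.

In case (a) we may add the exponential function to the structure and keep o-minimality [18]. In case (b) we work in the real field with all real powers, which is o-minimal and polynomially bounded [15]. In both cases $\mu$, $d$, $D$ and $\nu$ are then definable functions of $z$. So is
$$Q(z)=\|d(z)\|/D(z)\qquad (D(z)>0),$$
which measures the length of a step per unit of predicted decrease.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds and $c\ge0$. Let $z(s)$, $0<s<\eta$, be a bounded definable curve in $Z$ with $\Psi(z(s))=c+s$ and $D(z(s))>0$. Then $Q(z(s))$ is integrable near $s=0$.*

*Proof.* All quantities are evaluated along the curve, and $s$ is small. Put $f(s)=F(z(s))$, so that $f'=Jz'$. Differentiating $\Psi(z(s))=c+s$ and using (6) and (7), we get
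$$1=-(Jd)^Tf'-\mu d^Tz'-\nu\tau'\le\sqrt D\,\big(\|f'\|+\sqrt\mu\,\|z'\|\big)+|\nu\tau'|. \tag{13}$$
We first show that
$$D^{-1/2}\le C\big(\|f'\|+\sqrt\mu\,\|z'\|+s^{-1/2}\big). \tag{14}$$
By o-minimality, either $|\nu\tau'|\le\frac12$ for all small $s$, or $|\nu\tau'|>\frac12$ for all small $s$. In the first case (14) follows from (13).

In the second case we claim that $\tau(s)\ge s^P$ for some $P>0$. Under (b) this is polynomial boundedness. Under (a), $\nu$ is bounded by Lemma 2.1(iii), so $|\tau'|\ge1/C$. Then either $\tau'>0$ and $\tau(s)\ge s/C$, or $\tau'<0$ and $\tau$ is bounded away from zero near $s=0$. This proves the claim. Lemmas 2.1(iii) and 2.3(ii) now give
$$D\ge\frac{|\nu|\tau}{1+\mu}\ge\frac{\tau}{2(1+\mu)|\tau'|}\ge\frac sC ,$$
and (14) follows again.

By (7), $Q\le(\mu D)^{-1/2}$. We distinguish three cases.

*Case 1: $c>0$.* Here $\mu$ lies between two positive constants, so
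$$Q\le C\big(\|f'\|+\|z'\|+s^{-1/2}\big).$$
Since $f$ and $z$ are bounded, this is integrable by Lemma 2.3(i).

In the other two cases $c=0$. Then $f=\sqrt{2s}\,\zeta$ with $\|\zeta\|=1$, and $\mu=(2s)^{\delta/2}$. Differentiation gives
$$f-2sf'=-(2s)^{3/2}\zeta'. \tag{15}$$
Since $s\|\zeta'\|\to0$, it follows that $\|f'\|\le Cs^{-1/2}$.

*Case 2: $c=0$, $\delta<2$.* By (14), $Q\le C(s^{-1/2-\delta/4}+\|z'\|)$, which is integrable.

*Case 3: $c=0$, $\delta=2$.* Now (a) holds and $\mu=2s$. Since $s\|z'\|\to0$, inequality (14) gives $D\ge s/C$. To bound $d$, we compare it with a corrected tangent vector of the curve:
$$v=-2sz'+\xi e,\qquad \xi=2s\tau'-\frac{\tau}{1+\mu}.$$
The last component of $v$ is $-\tau/(1+\mu)$, so $v$ is feasible in (5). The last row of (15) and the bound $\mu\tau\le(2s)^{3/2}$ give $|\xi|\le(2s)^{3/2}(1+\|\zeta'\|)$. Since $Je$ is bounded,
$$\|F+Jv\|=\|f-2sf'+\xi Je\|\le Cs^{3/2}(1+\|\zeta'\|).$$
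The optimality of $d$ yields $\mu\|d\|^2\le\|F+Jv\|^2+\mu\|v\|^2$. Hence
$$\|d\|\le Cs\,(1+\|\zeta'\|+\|z'\|).$$
Therefore $Q\le C(1+\|\zeta'\|+\|z'\|)$, which is integrable by Lemma 2.3(i). □

**Lemma 3.3.** *Suppose that Assumption 3.1 holds. Let $U$ be a closed ball and $c\ge0$. Then there are $\eta>0$ and a nonincreasing integrable function $\omega:(0,\eta)\to[0,\infty)$ such that*
$$Q(z)\le\omega(\Psi(z)-c)$$
*whenever $z\in U\cap Z$, $D(z)>0$ and $0<\Psi(z)-c<\eta$.*

*Proof.* With $\sup\emptyset=0$, let
$$\bar Q(s)=\sup\{Q(z):z\in U\cap Z,\ D(z)>0,\ \Psi(z)=c+s\}.$$
On a small interval $(0,\eta)$, the function $\bar Q$ is identically $0$, identically $+\infty$, or finite and positive. The first case is trivial. In the second case, definable selection gives a curve as in Lemma 3.2 with $Q(z(s))\ge1/s$, which is impossible.

In the third case it gives such a curve with $Q(z(s))\ge\bar Q(s)/2$. So $\bar Q$ is integrable and monotone, after shrinking $\eta$. If $\bar Q$ is nonincreasing, take $\omega=\bar Q$. Otherwise it is bounded near $0$, and we take $\omega$ constant. □

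**Theorem 3.2.** *Suppose that Assumption 3.1 holds. Then either $\|w^k\|\to\infty$, or $\sum_k\|z^{k+1}-z^k\|<\infty$ and $\{z^k\}$ converges to a stationary point.*

*Proof.* We have $\tau^k\le\|F(z^0)\|$. So if $\|w^k\|\not\to\infty$, there is a cluster point $z^*$. Put $c=\Psi(z^*)$ and $s_k=\Psi(z^k)-c$. By (12), $s_k$ decreases strictly to $0$.

Apply Lemma 3.3 to the closed unit ball $U$ about $z^*$, and let $\varphi(s)=\int_0^s\omega$. If $z^k\in U$ and $s_k<\eta$, then
$$\|z^{k+1}-z^k\|\le\omega(s_k)t_kD_k\le\frac{\omega(s_k)(s_k-s_{k+1})}{\sigma}\le\frac{\varphi(s_k)-\varphi(s_{k+1})}{\sigma}. \tag{16}$$
Choose $\bar k$ with $s_{\bar k}<\eta$ and $\|z^{\bar k}-z^*\|+\varphi(s_{\bar k})/\sigma<1$. Summing (16) shows by induction that $z^k\in U$ for all $k\ge\bar k$, and that the remaining length is at most $\varphi(s_{\bar k})/\sigma$. Hence $z^k\to z^*$, and $z^*$ is stationary by Theorem 3.1. □

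In general the limit may have $\tau^*>0$. A change of parameter excludes this. Let $\partial H$ denote Clarke's generalized Jacobian.

**Corollary 3.1.** *Let $\tilde G$ be a definable smoothing of $H$ with Lipschitz constant $L$. Suppose that, for every $w$, all limits of $\tilde G_w(z)$ as $z\to(w,0)$ belong to $\partial H(w)$. Apply Algorithm 3.1 with $0<\delta\le2$ to*
$$G(w,\tau)=\tilde G(w,b\tau^2),$$
*where $b>0$ is so small that $2bL\|F(z^0)\|<1$. Then either $\|w^k\|\to\infty$, or $\tau^k\to0$ and $\{w^k\}$ converges with finite length to a Clarke stationary point of $\frac12\|H\|^2$. Every Lipschitz semialgebraic $H$ has such a smoothing $\tilde G$.*

*Proof.* Assumption 3.1(a) holds. At points of $Z$ with $\Psi\le\Psi(z^0)$ we have
$$\partial\Psi/\partial\tau\ge\tau\big(1-2bL\|F(z^0)\|\big)>0.$$
So the algorithm does not stop, and a limit has $\tau^*=0$. By (9), $V^TH(w^*)=0$ for some $V\in\partial H(w^*)$. By the chain rule [7, Theorem 2.6.6], this is Clarke stationarity.

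For the last assertion, take $\tilde G(w,\tau)=\int H(w+\tau\xi)\pi(\xi)\,d\xi$, where $\pi$ is a $C^1$ semialgebraic density with compact support. This is a Lipschitz smoothing. Parametric integrals of semialgebraic functions are definable in the o-minimal structure $R_{an,\exp}$ [8]. Finally, $\tilde G_w$ is an average of Jacobians of $H$ at nearby points. Its limits lie in $\partial H(w)$, because $\partial H$ is upper semicontinuous and convex valued. □

**Remark.** Taking $m=1$ and $H=f+\text{const}>0$, Corollary 3.1 applies to the minimization of any Lipschitz semialgebraic function $f$ that is bounded below.

## 4. Local Convergence

The protection given by (4) does not slow the method down at a regular zero. The proof follows the usual semismooth pattern.

**Theorem 4.1.** *Let $G$ be definable and locally Lipschitz on $R^N\times[0,\infty)$. Suppose that $z^k\to z^*$, that $F(z^*)=0$, and that there is $\kappa>0$ with $\|J(z^k)v\|\ge\kappa\|v\|$ for all $v$ and all large $k$. Then $t_k=1$ for large $k$, and the convergence is Q-superlinear.*

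*Proof.* Let $\epsilon_k=\|z^k-z^*\|$ and $J_k=J(z^k)$. Locally Lipschitz definable mappings are semismooth [4]. Applying this to $F(w,|\tau|)$ gives
$$F(z^k)=J_k(z^k-z^*)+o(\epsilon_k). \tag{17}$$
The vector $v=(w^*-w^k,-\tau^k/(1+\mu_k))$ is feasible in (5) and equals $z^*-z^k+o(\epsilon_k)$. Hence
$$\|F(z^k)+J_kd^k\|\le\|F(z^k)+J_kv\|+\sqrt{\mu_k}\,\|v\|=o(\epsilon_k).$$
Together with (17), this gives $\|z^k+d^k-z^*\|=o(\epsilon_k)$. Since (17) also gives $\|F(z^k)\|\ge\kappa\epsilon_k/2$, the test (10) holds for large $k$. □

**Corollary 4.1.** *Let $G$ be given by (2) and let $0<\delta\le2$.*

*(i). If $\psi=\psi_{FB}$ and $M$ is a $P_0$ matrix, then either $\|w^k\|\to\infty$ or $\{w^k\}$ converges to a solution of (1).*

*(ii). If $\psi=\psi_{CHKS}$ and $M$ is a $P$ matrix, then from every starting point $\{z^k\}$ converges Q-superlinearly to $(w^*,0)$, where $w^*$ solves (1).*

*Proof.* Both smoothings are semialgebraic and Lipschitz, so Theorem 3.2 and Lemma 2.2 apply. This proves (i).

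In case (ii), $G(w,\tau)-G(0,\tau)=Vw$, where $V$ is an average of matrices $G_w$. By Lemma 2.2, $\|V^{-1}\|\le C$. Hence $\{w^k\}$ is bounded, and $\{z^k\}$ converges to a zero of $F$. The matrices $J(z^k)^{-1}$ are bounded as well, so Theorem 4.1 applies. □

In [24], convergence of the whole sequence is assumed or is obtained from strict complementarity. Part (i) also covers solutions that are both degenerate and nonisolated.

## 5. Counterexamples

We first relax (4). By a *relaxed variant* we mean Algorithm 3.1 with $h=\tau^p/(1+\mu)$ for some $p\in[0,1)$, or with $h=+\infty$. Trial points with $\tau\le0$ are rejected in Steps 2 and 3. The iterates then remain in $Z$, and (12) still holds.

**Theorem 5.1.** *Let $\alpha,\beta,\gamma\in(0,1)$ and $\delta>0$. There is an LCP with $n=2$ and a symmetric positive definite $M$ such that, for $\psi=\psi_{CHKS}$, each relaxed variant converges to a nonstationary point from a nonempty open set of starting points.*

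*Proof.* Let $\epsilon=\sigma/20\le1/40$, and let $S>0$ be a scale to be fixed below. Put
$$M=\begin{pmatrix}2\epsilon^2&\epsilon\\ \epsilon&1\end{pmatrix},\quad \bar x=S\begin{pmatrix}3/\epsilon\\-2\end{pmatrix},\quad \bar y=S\begin{pmatrix}2/\epsilon\\-2\end{pmatrix},\quad \bar r=S\begin{pmatrix}2/\epsilon\\-1\end{pmatrix},$$
and let $q=\bar r+\bar y-M\bar x$ and $\bar z=(\bar x,\bar y,0)$. Write
$$\rho_i=\sqrt{(x_i-y_i)^2+4\tau^2},\qquad \phi_i=\tfrac12(x_i+y_i-\rho_i).$$
On $Z$ we have $\nabla\Psi=v-\frac12\phi_2\nabla\rho_2$, where
$$v=\tfrac12\nabla\big(\|Mx+q-y\|^2+\phi_1^2+\tau^2\big)+\tfrac12\phi_2\nabla(x_2+y_2).$$
At $\bar z$ we have $\phi_1=2S/\epsilon$, $\phi_2=-2S$, $\rho_1=S/\epsilon$ and $\rho_2=0$. The field $v$ is continuous there. Since $M\bar r=S(3\epsilon,1)^T$, its value is $v(\bar z)=(3\epsilon S,0,0,0,0)^T$.

The quantities $F,v,\phi_i,\rho_i$ are positively homogeneous of degree one in $(z,S)$. Hence there are $\eta,C_0,L>0$, independent of $S$, such that on $U=\{z\in Z:\|z-\bar z\|\le\eta S\}$,
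$$\|v\|\le4\epsilon S,\quad \phi_1\le\frac{5S}{2\epsilon},\quad \phi_2\le-\frac{9S}5,\quad \rho_1\ge\frac S{2\epsilon},\quad \rho_2\le\frac S6,\quad S\le\|F\|\le C_0S,\quad \|J\|\le L.$$
We have $\|\nabla\rho_2\|\ge\sqrt2$, and $\rho_2$ increases along each ray from $\bar z$ into $Z$. It follows that on $U$,
$$\|\nabla\Psi(z)\|\ge S,\qquad \Psi(z)\ge\Psi(\bar z)-4\epsilon S\|z-\bar z\|. \tag{18}$$

By (7), $\|d\|\le\|\nabla\Psi\|/\mu\le LC_0S^{1-\delta}$ on $U$. Fix $S$ so large that on $U$, for every $h$,
$$\mu\ge L^2,\qquad \|d\|\le\eta S/2,\qquad \|Jd\|\le S/2.$$
The components $\hat\phi_i=\phi_i+\nabla\phi_i^Td$ of $u=G+G'd$ then satisfy $\hat\phi_1\le3S/\epsilon$ and $\hat\phi_2\le-S$. Therefore
$$G_\tau^Tu+\tau=\tau\Big(1-\frac{2\hat\phi_1}{\rho_1}-\frac{2\hat\phi_2}{\rho_2}\Big)\ge\tau(1-12+12)>0.$$
By (8), $\Delta\tau<0$ throughout $U$.

Suppose that $z^0,\ldots,z^{k-1}$ lie within $\eta S/2$ of $\bar z$. Then $z^k\in U$. We split the steps $j<k$ into two groups.

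If $\nu_j\ne0$, then $\Delta\tau^j=-(\tau^j)^p/(1+\mu_j)$, and so
$$t_j\le(1+\mu_0)\int_{\tau^{j+1}}^{\tau^j}s^{-p}\,ds.$$
Since $\tau^j$ decreases, these steps have total length at most
$$E_1=\frac{\eta S(1+\mu_0)}{2(1-p)}(\tau^0)^{1-p}.$$
If $h=+\infty$, there are no such steps, and we put $E_1=0$.

If $\nu_j=0$, then (6) and (18) give $S\le\|\nabla\Psi(z^j)\|\le2\mu_j\|d^j\|$. Thus $D_j\ge S\|d^j\|/2$. By (12) and (18), these steps have total length at most
$$\frac{2}{\sigma S}\big(\Psi(z^0)-\Psi(z^k)\big)\le E_2+\frac25\|z^k-\bar z\|,\qquad E_2=\frac{2|\Psi(z^0)-\Psi(\bar z)|}{\sigma S}.$$

Let $E=\|z^0-\bar z\|+E_1+E_2$. The two estimates give $\|z^k-\bar z\|\le\frac53E$. Now $E$ is continuous in $z^0$ and tends to $0$ as $z^0\to\bar z$. So $E<\eta S/4$ on a nonempty open subset of $Z$.

For such $z^0$, induction shows that all iterates lie within $\eta S/2$ of $\bar z$, and that their total length is finite. The limit satisfies $\|F\|\ge S$. By Lemma 2.2(ii), it is not stationary. □

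**Remark.** For $0<\delta\le2$, Algorithm 3.1 itself solves this LCP from every starting point, by Corollary 4.1(ii). With an exponent $p>1$, on the other hand, $\tau^k\to0$ forces $\tau^{k+1}/\tau^k\to1$, which rules out superlinear convergence of $z^k$. Thus $p=1$ is the only exponent $p\ge0$ for which Corollary 4.1(ii) holds.

Next we keep (4) and enlarge $\delta$.

**Theorem 5.2.** *Let $\alpha,\beta,\gamma\in(0,1)$ and $\delta>2$. There is a polynomial mapping $H:R^2\to R^2$ such that, for $G(w,\tau)=H(w)$, Algorithm 3.1 generates a bounded nonconvergent sequence from a nonempty open set of starting points.*

*Proof.* For $t\in(0,1]$ and integers $l\ge2$, let $\chi_l(t)=(1-t/l)^l$. It increases strictly with $l$, and $1-t<\chi_l(t)<e^{-t}$. Take $j_0$ with $e^{-2\beta^{j_0}}<1-2\alpha\beta^{j_0}$. Then choose $l$ such that
$$l\delta>2l+2,\qquad \chi_l(1)\ne\gamma,\qquad \chi_l(\beta^j)^2\ne1-2\alpha\beta^j\quad(0\le j\le j_0).$$
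These conditions exclude only finitely many $l$. Let $\bar t=1$ if $\chi_l(1)<\gamma$. Otherwise let $\bar t$ be the largest $\beta^j$, $j\ge0$, with $\chi_l(\beta^j)^2<1-2\alpha\beta^j$.

Take an even polynomial $g$ with
$$g(1)=1,\qquad g'(1)=-\frac{\bar t}{2l},\qquad g''(1)=\Big(1+\frac l{\bar t}\Big)g'(1)^2.$$
The odd function $T(b)=b+\bar t\,g(b)/(lg'(b))$ satisfies $T(1)=-1$ and $T'(1)=0$. So there is $\epsilon\in(0,\frac12)$ such that $g'\ne0$ and $|T+1|\le\epsilon/2$ on $\Lambda=[1-\epsilon,1+\epsilon]$. Define
$$H(a,b)=\big(a^l,\ a^{l+1}g(b)\big),\qquad W=\{(a,b,\tau):0<a<\eta,\ |b|\in\Lambda,\ 0<\tau<\eta a^l\}.$$
The estimates below hold uniformly on $W$ as $\eta\to0$.

We have $\|F\|=a^l(1+o(1))$, so $\mu=o(a^{2l+2})$. Problem (5) separates and gives $\Delta\tau=-\tau/(1+\mu)$. With $\Delta a=a\rho$, its remaining part is to minimize
$$a^{2l}(1+l\rho)^2+a^{2l+2}\big(g+(l+1)g\rho+g'\Delta b\big)^2+\mu\big(a^2\rho^2+(\Delta b)^2\big).$$
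At $\rho=-1/l$ and $\Delta b=g/(lg')$, the first two terms vanish and the value is $o(a^{2l+2})$. Hence the minimizer satisfies
$$\rho=-\frac1l+o(1),\qquad \Delta b=\frac{g}{lg'}+o(1),\qquad \|F+Jd\|=o(a^l).$$
Consequently $D=\|F\|^2(1+o(1))$, and
$$\|F(z+td)\|=\|F(z)\|\,\big(\chi_l(t)+o(1)\big),\qquad 0<t\le1.$$
By the choice of $l$, the tests (10) and (11) select the stepsize $\bar t$ when $\eta$ is small.

The next iterate therefore satisfies $0<a^+<a$ and $|b^+-T(b)|\le\epsilon/2$. Moreover,
$$0<\frac{\tau^+}{(a^+)^l}=\frac{\tau}{a^l}\Big(\frac{1-\bar t}{\chi_l(\bar t)}+o(1)\Big)<\frac{\tau}{a^l}.$$
Thus the bounded set $W$ is invariant, and $b^k$ alternates between $\Lambda$ and $-\Lambda$. Since $W$ has nonempty interior, the proof is complete. □

## 6. Conclusions

The bound $|\Delta\tau|\le\tau/(1+\mu)$ was introduced in [24] to keep the smoothing parameter positive. We have shown that it also prevents convergence to nonstationary points, for every smoothing. Under Assumption 3.1, iterates that do not tend to infinity converge with finite length. The first conclusion fails if $\tau$ is replaced by a smaller power in the bound, and the second fails for every $\delta>2$.

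We have not obtained a bound on the number of iterations, and progress along a kink may be slow. It would also be of interest to know whether, without definability, every cluster point is stationary.
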